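# The Limits of Data-Dependent Regret Bounds for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small a data-dependent bound on the instantaneous regret can be in stochastic contextual bandits with $N$ states, $K$ actions, and rewards in $[0,1]$. The bound must hold with 95% confidence on every problem. We measure its worst expected value after $t$ rounds over the problems that have an optimal deterministic policy using at most $H$ nats of side information. Up to logarithmic factors, the best possible value is
$$\min\Big\{1,\ \sqrt{\big(N+K\sqrt N+KNH\big)/t}\Big\}.$$
Thus the logarithmic dependence on $N$ suggested by the PAC-Bayesian analysis of Seldin et al. (2011) cannot be guaranteed even when one action is best in all states. An online algorithm that does not know $H$ attains the rate for every policy it plays. For $H=0$, sufficiently large $N\ge K^5$, and $t\ge N\ln^5N$, we also identify the logarithms: the optimal value is of order $\sqrt{N/t}\,\ln^2K/\ln^{3/2}N$.

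## 1 Introduction

In a contextual bandit problem the learner sees a state, selects an action, and receives a reward. With $N$ states and $K$ actions, the worst-case regret of a policy learned from $t$ rounds is of order $\sqrt{NK/t}$. Often the state has little influence on which action is best, and one would like the guarantee to improve in that case.

Seldin et al. (2011) derived such a guarantee by PAC-Bayesian analysis. They bound the regret of the next policy by a quantity that the learner can compute from its data. The number of states enters through $NI_\rho(S;A)+K\ln N$, where $I_\rho(S;A)$ is the mutual information between states and actions under the learned policy. They suggest that irrelevant side information should therefore cost only a factor logarithmic in $N$. They also expect that their rate $t^{-1/3}$ can be improved to $t^{-1/2}$.

We ask how far this program can be taken by any algorithm and any method of analysis. The rate $t^{-1/2}$ is attainable, and the bound can shrink with the information $H$ used by the optimal policy. However, up to logarithmic factors, the improvement stops at
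$$H\approx \frac1K+\frac1{\sqrt N}.$$

The difficulty lies in verification. When one action is best everywhere, an ordinary bandit algorithm finds a good policy at a rate that does not involve $N$. A data-dependent bound must also rule out that some complicated policy is much better. We find two obstacles to this. First, each state is visited only about $t/N$ times, and small advantages can hide among small disadvantages. This is a version of a known obstacle in testing positivity (Juditsky and Nemirovski, 2002, Blanchard et al., 2018). Second, a few states with many good actions can look like many states with one good action each. This gives the term $K\sqrt N$, and its proof requires a moment matching argument that withstands adaptive sampling.

Section 2 contains the definitions. Section 3 states the results and relates them to earlier work. The proofs are in Sections 4 to 6, and Section 7 discusses what remains open.

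## 2 Definitions

There are $N\ge2$ states and $K\ge2$ actions. A *problem* consists of a distribution $p(s)$ over states and, for each pair $(a,s)$, a reward distribution on $[0,1]$ with mean $R(a,s)$. In every round a state is drawn independently from $p$, the learner chooses an action, and it observes an independent reward for that action. The regrets of an action and of a policy $\rho(a|s)$ are
$$\Delta(a,s)=\max_{a'}R(a',s)-R(a,s),\qquad \Delta(\rho)=\sum_sp(s)\sum_a\rho(a|s)\Delta(a,s).$$

For a deterministic policy $h$, let $n_h(a)$ be the number of states in which it plays $a$. Following Seldin et al. (2011), we measure its use of side information by
$$H(A^h)=\sum_a\frac{n_h(a)}N\ln\frac N{n_h(a)},$$
the mutual information between a uniformly distributed state and the action. Let $H^*$ be the smallest $H(A^h)$ among the policies that are optimal in every state. Let $m^*$ be the smallest number such that some action is optimal in all but $m^*$ states. Then
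$$m^*\le NH^*\le m^*\ln(eN).\tag{1}$$
The first inequality follows from $H(A^h)\ge1-\max_an_h(a)/N$. For the second, use the action that defines $m^*$ wherever it is optimal. It contributes at most $m^*$ to $NH(A^h)$, and the other actions contribute at most $m^*\ln N$.

After $t$ rounds the learner announces a policy $\rho_t$ and a number $U_t\ge0$. Both are functions of the history, which includes the learner's internal randomness. We call the learner *valid* if, on every problem, $\Delta(\rho_t)\le U_t$ with probability at least $0.95$. We study
$$\mathcal U_t(H)=\inf_{\text{valid learners}}\ \sup_{\text{problems with }H^*\le H}\mathbb E\,U_t .$$

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $\delta_x$ for a point mass and $T_d$ for the Chebyshev polynomial of degree $d$.

## 3 Main Results

**Theorem 1.** *For all $N,K\ge2$, $t\ge1$, and $0\le H\le\ln K$,*
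$$\frac{c\,\varphi}{\ln^2(NK)}\le\mathcal U_t(H)\le C\varphi\ln^{9/4}(NKt),\qquad \varphi=\min\left\{1,\sqrt{\frac{N+K\sqrt N+KNH}t}\right\}.$$

This combines a lower bound and an algorithm, which we state separately.

**Theorem 2.** *If $t\ge25N\ln(NK)$ and $0\le H\le\ln K$, then*
$$\mathcal U_t(H)\ge c\min\left\{1,\ \sqrt{\frac1t\left(\frac{N\ln^4K}{\ln^3(NK)}+K\sqrt{\frac N{\ln N}}+\frac{KNH}{\ln(NK)}\right)}\right\}.\tag{2}$$
*For the same $t$, every valid learner has $\mathbb E\,U_t\ge cN^{1/4}/\sqrt t$ on the problem with uniform $p$ in which all rewards are fair coins.*

The algorithm is built from *races*, which are slowed-down runs of successive elimination (Even-Dar et al., 2006). A race lasts $n$ rounds. It takes a deterministic policy $g$, a list of actions $\mathcal L_s$ for each state, and parameters $\ell\ge1$ and $\varepsilon>0$. Put $w_k=\min\{1,\sqrt{\ell/k}\}$. Each state $s$ proceeds separately:

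- The contestants are $\mathcal L_s\cup\{g(s)\}$. In sweep $k=1,2,\dots$ every surviving contestant is sampled once.
- When $s$ appears during its sweep $k$, with probability $\min\{1,\varepsilon/w_k\}$ we play the next contestant and record the reward. Otherwise we play $g(s)$ and record nothing.
- After sweep $k$ we remove the contestants whose average is more than $2w_k$ below the highest average among the survivors.

Let $J=\lceil\log_2K\rceil$ and $\mathcal J=\{\min(2^i,K):1\le i\le J\}$.

---

**Algorithm 1:** Contextual bandit algorithm with a data-dependent regret bound.

**Input:** $N,K,\delta$. Start with any $g$ and with $u\leftarrow1$, $n\leftarrow1$, $\Gamma\leftarrow N$. Repeat the following *pass*.

1. Set $\ell\leftarrow\ln(24NK^3n^2/\delta)$ and $\varepsilon\leftarrow\sqrt{\ell\Gamma/n}$. Before every round of the pass, announce the bound $\min\{1,u+6\varepsilon\}$.
2. For each $j\in\mathcal J$, run a race in which the lists are independent uniformly random sets of $j$ actions. Let $c_j(a)$ count the states $s$ in which $a\in\mathcal L_s$ and $a$ was removed. Set
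$$a_j\leftarrow\arg\min_ac_j(a),\qquad M_j\leftarrow\min\{N,\ 4(K/j)^2(c_j(a_j)+\ell)\}.$$
3. Run a race in which $\mathcal L_s$ consists of all the $a_j$ and one survivor in $s$ of the race with $j=K$. Let $g'(s)$ be any survivor in $s$.
4. Set $\hat\Gamma\leftarrow(J+5)N+3\sum_jjM_j$. If $\hat\Gamma\le\Gamma$, accept the pass: $g\leftarrow g'$, $u\leftarrow60\varepsilon$, $n\leftarrow2n$. Otherwise set $\Gamma\leftarrow2\Gamma$.

---

**Theorem 3.** *Let $\delta\in(0,1)$. Let $\rho_t$ be the policy that Algorithm 1 plays in round $t+1$, and let $U_t$ be the bound announced for it. On every problem, with probability at least $1-\delta$, simultaneously for all $t\ge1$,*
$$\Delta(\rho_t)\le U_t\le C\ln^{3/2}K\ \ln^{3/4}\frac{NKt}\delta\ \sqrt{\frac{N+K\sqrt N+Km^*}t}.$$

Theorem 3 with $\delta=\min\{0.05,1/t\}$, together with (1), gives the upper bound of Theorem 1. Theorem 2 gives the lower bound for $t\ge25N\ln(NK)$. For smaller $t$, apply (2) at $\lceil25N\ln(NK)\rceil$ and note that $\mathcal U_t(H)$ is non-increasing in $t$.

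When states are much more numerous than actions, the logarithms in the first term of (2) are exact.

**Theorem 4.** *There is an absolute constant $N_0$ such that for $N\ge\max\{K^5,N_0\}$ and $t\ge N\ln^5N$,*
$$c\,\frac{\ln^2K}{\ln^{3/2}N}\sqrt{\frac Nt}\ \le\ \mathcal U_t(0)\ \le\ C\,\frac{\ln^2K}{\ln^{3/2}N}\sqrt{\frac Nt}.$$

**Comments on Theorem 2.** The bound of Seldin et al. (2011) is a function of the history. Theorem 2 therefore applies to it under any tuning, and to every valid refinement of it. This does not contradict their theorem, which is stated in terms of the information used by the learned policy. It shows that the terms of their bound cannot all be kept small on all problems with $H^*=0$.

On those problems, the best constant action after uniform exploration has expected regret $O(\sqrt{K\ln K/t})$. The regret that can be certified is thus polynomially larger than the regret that can be achieved. The last sentence of Theorem 2 shows that polynomial dependence on $N$ remains even if the rewards do not depend on the state at all.

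All the lower bounds use Bernoulli rewards and hold when $p$ is known. The first two terms of (2) use uniform $p$.

**Comments on Algorithm 1.** The quantity $\hat\Gamma$ is an observed complexity. It gives a correct bound on every problem, and it is small when $m^*$ is small. Short lists detect small gaps that occur in many states, and long lists detect large gaps that occur in few states. Slowing down the races keeps every policy played within $6\varepsilon$ of $g$. Summing Theorem 3 over rounds gives cumulative regret of order $\sqrt{(N+K\sqrt N+KNH^*)t}$, up to logarithms.

**Comparison with state-of-the-art.** Dann et al. (2019) call computable regret bounds *policy certificates*. Their tabular guarantees scale with the product $NK$ and do not depend on $H^*$. Lee et al. (2023a) and Lu and Zhang (2026) replace $NK$ by a multiple of $N+K$ in the regret when the states form a few groups with identical rewards. Those bounds assume the structure, whereas ours must remain correct without it.

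For testing whether a Gaussian mean lies in an orthant of $\mathbb R^N$, Blanchard et al. (2018), building on Juditsky and Nemirovski (2002), place the Euclidean separation rate between $\sqrt N/\ln^{3/2}N$ and $\sqrt N$ in units of the noise. For $K=2$, our first construction is essentially theirs. To our knowledge, the factor $\ln^2K$, the term $K\sqrt N$, and the matching upper bounds are new.

Kong et al. (2020) estimate the optimal value in $d$-dimensional linear bandits from $\tilde O(K\sqrt d/\epsilon^2)$ samples. That result relies on Gaussian contexts (see Lee et al., 2023b) and does not cover the tabular model. Li and Brunskill (2026) test for the presence of a benefit of personalization, while a regret bound has to certify its absence.

## 4 Proof of Theorem 2

Rewards are Bernoulli throughout this section. We begin with three lemmas. The first is the usual reduction for adaptive confidence intervals (Low, 1997).

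**Lemma 1.** *Let $Q_0,Q_1$ be priors on problems under which the laws of the history are within total variation $\tau$. For a valid learner and $x>0$,*
$$\mathbb E_{Q_0}U_t\ge\mathbb E_{Q_1}\min\{\Delta(\rho_t),x\}-x(\tau+0.05).$$

*Proof.* Replace $U_t$ by $\min\{U_t,x\}$. Changing the prior costs at most $x\tau$. Replacing $U_t$ by $\Delta(\rho_t)$ then costs at most $0.05x$. ∎

The second is classical Chebyshev extrapolation. For its use in statistics, see Juditsky and Nemirovski (2002) and Wu and Yang (2019).

**Lemma 2.** *Let $I$ be a closed interval of length $B$, let $x$ be a point at distance $yB>0$ from $I$, and let $d\ge1$. There are finitely supported nonnegative measures $\mu^+,\mu^-$ on $I$ such that $\mu^+$ and $\delta_x+\mu^-$ have equal moments of orders $0,\dots,d$. The total mass satisfies $\|\mu^+\|\le\cosh^2(d\sqrt y)$, and $\mu^+$ gives mass at least $1$ to the endpoint nearest to $x$.*

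*Proof.* Let $x_0,\dots,x_d$ be the extremal points of $T_d$ rescaled to $I$, in order of distance from $x$. Polynomials of degree at most $d$ satisfy $P(x)=\sum_ic_iP(x_i)$, where $c_i=\prod_{k\ne i}\frac{x-x_k}{x_i-x_k}$. The $c_i$ alternate in sign, $c_0\ge1$, and $\sum_ic_i=1$. Applying the formula to the rescaled $T_d$ gives $\sum_i|c_i|=T_d(1+2y)\le\cosh(2d\sqrt y)$. Take $\mu^\pm$ to be the positive and negative parts of $\sum_ic_i\delta_{x_i}$. ∎

Call an action *good* in a state if its mean is $\frac12+\eta$, and *fair* if its mean is $\frac12$. For $\eta\le\frac14$,
$$\mathrm{KL}\big(\tfrac12\,\|\,\tfrac12+\eta\big)=-\tfrac12\ln(1-4\eta^2)\le3\eta^2.\tag{3}$$
The third lemma is a form of the standard bandit lower bound (Auer et al., 2002).

**Lemma 3.** *Suppose $p(s)=1/m$ and $\eta\le\frac14$. Let each action in $s$ be good with probability $1/K$ and fair otherwise, independently of everything else in the prior. Then the expected regret of $\rho_t$ in state $s$ is at least $\eta\big(\frac14-\sqrt{3\eta^2t/(2mK)}\big)$.*

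*Proof.* Consider a second experiment in which the labels "good" are drawn in the same way but all rewards in $s$ are fair. There, $\rho_t$ gives expected mass $1/K$ to the good actions of $s$, and these actions are played in $s$ an expected $t/(mK)$ times. By (3) and Pinsker's inequality, the expected mass in the true experiment is at most $1/K+\sqrt{3\eta^2t/(2mK)}$. A good action exists with probability $1-(1-1/K)^K\ge1/K+1/4$. ∎

In Sections 4.1 and 4.2, $p$ is uniform and $n=\lceil2t/N\rceil$. Some state is visited more than $n$ times with probability at most $Ne^{-t/(3N)}\le0.001$, whatever the rewards are. We may therefore stop the game just before such a visit, at the price of adding $0.001$ to a total variation bound.

### 4.1 The first term

Set
$$d=\lceil\ln(1000NK)\rceil,\quad B=\sqrt{\frac d{4e^3n}},\quad y=\Big(\frac{\ln K}{2d}\Big)^2,\quad\eta=By,\quad w=\frac1{2K}.$$
Since $n\ge6d$, we have $\eta\le B\le1/20$. Lemma 2 with $I=[-B,0]$ and $x=\eta$ gives $\|\mu^+\|\le K$. Define the probability measures
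$$\nu_0=w\mu^++(1-w\|\mu^+\|)\delta_{-\eta},\qquad\nu_1=w(\delta_\eta+\mu^-)+(1-w\|\mu^+\|)\delta_{-\eta}.$$
Their first $d$ moments agree, and each has mass at least $\frac12$ at $-\eta$. Under $Q_i$, let $R(a,s)=\frac12+\theta_{a,s}$, where $\theta_{1,s}=0$ and the other $\theta_{a,s}$ are independent with law $\nu_i$. Under $Q_0$, action 1 is optimal everywhere, so $H^*=0$.

*The priors are indistinguishable.* Give the learner a table of $n$ rewards for every pair $(a,s)$. Coded as $\xi\in\{\pm1\}^n$, the rewards of a pair with $a\ge2$ have density $f_i(\xi)=\int\prod_k(1+2\theta\xi_k)\,d\nu_i(\theta)$ relative to the uniform law. By Parseval's identity,
$$\|f_1-f_0\|_2^2\le\sum_{k>d}\binom nk4^k(2B^k)^2\le4\sum_{k>d}\Big(\frac{4enB^2}k\Big)^k\le e^{-2d}.$$
The tables are thus within total variation $NKe^{-d}\le0.001$, and $\tau\le0.002$.

*The regret under $Q_1$ is large.* Let $\bar\theta=\max\{\theta,-\eta\}$ and
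$$r_s=\eta\,\mathbb I\{\exists a:\theta_{a,s}=\eta\}-\sum_a\rho_t(a|s)\bar\theta_{a,s}.$$
Then $\frac1N\sum_sr_s\le\min\{\Delta(\rho_t),2\eta\}$. Condition on a sequence of states with at most $n$ visits to each, and put $z=(K-1)w\in[\frac14,\frac12]$. The first term of $r_s$ has mean at least $\eta(1-e^{-z})\ge3z\eta/4$.

Let $P_\theta$ be the law of $\xi$ given $\theta$. The mean of the second term is at most the sum over $a$ of the expected positive parts of $\mathbb E[\bar\theta_{a,s}\,|\,\text{table}]$. Using $(x-x')_+\le x^2/(4x')$, we bound it by
$$(K-1)\eta\sum_\xi\Big(wP_\eta(\xi)-\tfrac12P_{-\eta}(\xi)\Big)_+\le\frac{z\eta w}2\sum_\xi\frac{P_\eta(\xi)^2}{P_{-\eta}(\xi)}\le\frac{z\eta w}2e^{17n\eta^2}\le\frac{z\eta}4.$$
The last step uses $17n\eta^2=17\ln^4K/(64e^3d^3)\le\ln K$.

Hence $\mathbb E_{Q_1}\min\{\Delta(\rho_t),2\eta\}\ge0.999\,\eta/8$. Lemma 1 with $x=2\eta$ gives
$$\mathcal U_t(0)\ge0.02\,\eta\ge c\,\frac{\ln^2K}{\ln^{3/2}(NK)}\sqrt{\frac Nt}.\tag{4}$$

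*The problem with fair coins.* This is the classical signal detection argument (Ingster and Suslina, 2003). Let $Q_0$ be that single problem. Under $Q_1$, change $R(1,s)$ to $\frac12\pm\eta$ with independent uniform signs, where now $n\eta^2=c/\sqrt N$. The $\chi^2$ divergence between the tables is at most $\cosh(4n\eta^2)^N-1\le e^{8c^2}-1$. For small $c$ we get $\tau\le0.01$, and any guess of a sign from the table errs with probability at least $\frac14$. So $\mathbb E_{Q_1}\Delta(\rho_t)\ge0.999\,\eta/4$, and Lemma 1 with $x=\eta$ proves the last sentence of the theorem.

### 4.2 The second term

Let $c_1$ be a small absolute constant, and now set
$$d=\lceil\ln(1000N)\rceil,\quad v=\frac{c_1K}{\sqrt{Nd}},\quad\eta=\min\Big\{\frac14,\sqrt{\frac vn}\Big\},\quad r=\frac d{30v},\quad b=\frac r{e^2}.$$

If $r>1$, then $K\sqrt{N/\ln N}\le C\min\{N\ln N,K\sqrt N\}$. Considering $K\ge N^{1/4}$ and $K<N^{1/4}$ separately shows that this is at most $CN\ln^4K/\ln^3(NK)$, so (4) already covers the second term. We may therefore assume $r\le1$.

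We have $Kb=d\sqrt{Nd}/(30e^2c_1)\ge2$. Apply Lemma 2 with $I=[1/K,b]$ and $x=0$, so that $y\le2/(Kb)$. Put
$$\nu_0=\frac{\delta_0+\mu^-}{\|\mu^+\|},\qquad\nu_1=\frac{\mu^+}{\|\mu^+\|}.$$
The first $d$ moments agree. Since $\|\mu^+\|\le e^{d^2y}$,
$$\nu_0(\{0\})\ge1-\alpha,\qquad\nu_1(\{1/K\})\ge1-\alpha,\qquad\alpha=60e^2c_1\sqrt{d/N}.$$
As $d\le4N$, the number $\alpha$ is small when $c_1$ is small.

Give each state an independent *density* $u_s$. Each action in $s$ is then independently good with probability $u_s$ and fair otherwise. We use three priors.

- Under $Q_1$ the densities have law $\nu_1$.
- Under $Q'$ the densities have law $\nu_0$.
- Under $Q_0$ we draw a problem from $Q'$, choose a uniform action $a_0$, and make it good in every state with $u_s>0$.

Under $Q_0$, the action $a_0$ is optimal in all states, so $H^*=0$. Under $Q_1$, Lemma 3 applies to the states with $u_s=1/K$. Since $\eta^2t/(NK)\le c_1$, it gives $\mathbb E_{Q_1}\Delta(\rho_t)\ge\eta/5$ for small $c_1$.

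*Comparing $Q'$ with $Q_0$.* Under $Q'$, the expected number of rounds spent in states with $u_s>0$ is at most $\alpha t$. An independent uniform $a_0$ is played in a $1/K$ fraction of them on average. By (3) and convexity, the divergence between the laws of the history is at most
$$\frac{3\eta^2\alpha t}K\le\frac{3\alpha vN}{2K}=90e^2c_1^2 .$$
For small $c_1$, their total variation is at most $0.01$.

*Comparing $Q'$ with $Q_1$.* We change the law of $u_s$ one state at a time in the stopped game. Fix $s$ and the priors of the other states. Let $P$ be the law of the history when all actions in $s$ are fair. Let $L_a$ be the product, over the observed rewards of $(a,s)$, of $1+2\eta$ for a one and $1-2\eta$ for a zero. Given $u_s=u$, the history has density
$$\Lambda(u)=\prod_a\big(1+u(L_a-1)\big)$$
relative to $P$. The factors are dependent because the learner is adaptive. The next lemma controls them for every strategy.

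**Lemma 4.** *For complex $z$ with $|z|\le1$, we have $\mathbb E_P|\Lambda(z)|\le\exp(30|z|n\eta^2)$.*

*Proof.* Let $\psi(L)=L-1-\ln L$ and
$$G(L)=1+(L-1)\,\mathrm{Re}\,z+8|z|\psi(L).$$
With $x=L-1$ we have $\psi(L)\ge\frac14\min\{x^2,|x|\}$. Every complex $\zeta$ satisfies $|1+\zeta|\le1+\mathrm{Re}\,\zeta+\min\{|\zeta|^2/2,\,2|\zeta|\}$. It follows that
$$G(L)\ge1+x\,\mathrm{Re}\,z+2|z|\min\{x^2,|x|\}\ge\max\Big\{|1+zx|,\ \frac78\Big\}.$$

Under $P$, playing $a$ in $s$ leaves the conditional mean of $L_a$ unchanged. By (3), it increases that of $\psi(L_a)$ by at most $3\eta^2$. So the conditional mean of $G(L_a)$ increases by at most $24|z|\eta^2\le30|z|\eta^2G(L_a)$, while the other factors do not change. If $k$ counts the visits to $s$, then $e^{-30|z|\eta^2k}\prod_aG(L_a)$ is a supermartingale that starts at 1. Finally, $k\le n$. ∎

Write $\Lambda(z)=\sum_k\Lambda_kz^k$. Cauchy's formula on the circle $|z|=r$ gives $\mathbb E_P|\Lambda_k|\le r^{-k}e^{30rv}=r^{-k}e^d$. Since $\nu_0$ and $\nu_1$ are supported on $[0,b]$ and share $d$ moments,
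$$\mathbb E_P\left|\int\Lambda\,d(\nu_1-\nu_0)\right|\le\sum_{k>d}e^d(b/r)^k\le e^{-d}.$$
Summing over states and accounting for the stopping, the histories under $Q'$ and $Q_1$ are within total variation $0.002$.

Lemma 1 with $x=\eta$ and $\tau=0.012$ now gives $\mathcal U_t(0)\ge\eta/10$. As $n\le3t/N$, this is the second term of (2).

### 4.3 The third term

Let $m=\lfloor NH/\ln(eNK)\rfloor\le N$. If $m=0$, the third term is at most $CK$ and the second term dominates it. Otherwise let $p$ be uniform on $m$ states, draw these states as in Lemma 3, and make all other rewards fair. By (1), $H^*\le H$. With $\eta=\min\{\frac14,\sqrt{mK/(96t)}\}$, Lemma 3 gives $\mathbb E\Delta(\rho_t)\ge\eta/8$. Lemma 1 with $Q_0=Q_1$ and $x=\eta$ gives $\mathcal U_t(H)\ge0.075\,\eta$.

Taking the largest of the three bounds proves (2). ∎

## 5 Proof of Theorem 3

We first analyze one race. Define
$$\tau_s(b)=20\Big(\varepsilon+\frac{b\ell}{\varepsilon np(s)}\Big),\qquad\text{so that}\qquad p(s)\tau_s(b)=20\varepsilon\Big(p(s)+\frac b\Gamma\Big).\tag{5}$$
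States with $p(s)=0$ can be ignored.

**Lemma 5.** *Consider a race with at most $b$ contestants per state. Given the past and the lists, the following hold in all states, except with probability $2NKne^{-2\ell}+Ne^{-\ell}$.*

1. *No contestant with the highest mean is removed.*
2. *Every policy played has regret at most $\Delta(g)+6\varepsilon$.*
3. *At the end, every survivor in $s$ is within $\tau_s(b)$ of the best contestant.*

*Proof.* By Hoeffding's inequality, except with probability $2NKne^{-2\ell}$, every average of the first $k\le n$ recorded rewards is within $w_k$ of its mean. This gives the first claim. It also shows that the survivors of sweep $k$ are within $4w_k$ of the best contestant.

The actions sampled in sweep $k$ are therefore at most $6w_k$ worse than $g(s)$, because $w_1=1$ and $w_{k-1}\le\sqrt2w_k$. They are played with probability at most $\varepsilon/w_k$. This gives the second claim.

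For the third, we may assume $\tau=\tau_s(b)<1$. It suffices to complete $k^*=\lceil16\ell/\tau^2\rceil\le17\ell/\tau^2$ sweeps. For $k\le k^*$ we have $w_k\ge\varepsilon$. Given the past, the wait for a recorded sample in sweep $k$ is thus geometric with mean $\mu_k=w_k\mu$, where $\mu=1/(\varepsilon p(s))$. Such a wait $G$ satisfies
$$\mathbb Ee^{G/(2\mu)}\le\frac1{1-\mu_k/(2\mu)}\le e^{\mu_k/\mu}.$$
There are at most $b$ waits per sweep. By Markov's inequality, except with probability $e^{-\ell}$, the first $k^*$ sweeps take at most
$$2b\sum_{k\le k^*}\mu_k+2\mu\ell\le\mu\big(4b\sqrt{\ell k^*}+2\ell\big)\le\frac{19b\ell}{\tau\varepsilon p(s)}\le n$$
rounds. ∎

Next we treat the random lists. Let $F_j(a)=\{s:\Delta(a,s)>\tau_s(j+1)\}$. This set is determined before the lists are drawn.

**Lemma 6.** *In the race with lists of size $j$, outside the failure event of Lemma 5 and a further event of probability $2Ke^{-\ell}$,*
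$$|F_j(a_j)|\le M_j\qquad\text{and}\qquad jM_j\le8Km^*+K\sqrt{8N\ell}.$$

*Proof.* Fix an optimal action $a^*(s)$ in each state. If $s\in F_j(a)$ and $\mathcal L_s$ contains both $a$ and $a^*(s)$, then $a$ is removed, by Lemma 5. The list contains both with probability $\frac{j(j-1)}{K(K-1)}\ge\frac{j^2}{2K^2}$, independently across states.

A binomial variable with mean $\mu$ is below $\mu/2-\ell$ with probability at most $e^{-\ell}$, and above $2\mu+\ell$ with probability at most $e^{-\ell}$. So, except with probability $Ke^{-\ell}$, every action satisfies $c_j(a)\ge|F_j(a)|j^2/(4K^2)-\ell$. This gives the first inequality.

Let $a_0$ be optimal in all but $m^*$ states. It can be removed only in those states. Except with probability $e^{-\ell}$, we therefore have $c_j(a_j)\le c_j(a_0)\le2m^*j/K+\ell$. Hence
$$jM_j\le8Km^*+\min\{jN,\ 8K^2\ell/j\}\le8Km^*+K\sqrt{8N\ell}.\qquad∎$$

*The failure probability.* We always have $\hat\Gamma\le12KN$, so at most $J+4$ passes are ever rejected. Each value of $n$ is thus used in at most $(J+1)(J+5)\le3K^2$ races. Each race fails with probability at most $4NKne^{-\ell}$. The total is at most $\delta/(2n)$ for a given $n$, and at most $\delta$ over $n=1,2,4,\dots$. Assume from now on that no race fails.

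*The announced bound is correct.* Fix a pass and a state $s$. Let $j(s)$ be the smallest $j\in\mathcal J$ with $s\notin F_j(a_j)$, or $K$ if there is none. The list in step 3 contains an action with regret at most $\tau_s(j(s)+1)$. By Lemma 5,
$$\Delta(g'(s),s)\le\tau_s(j(s)+1)+\tau_s(J+2).$$
The smallest element of $\mathcal J$ is 2, and consecutive elements differ by a factor of at most 2. Hence
$$j(s)+1\le3+3\sum_{j\in\mathcal J}j\,\mathbb I\{s\in F_j(a_j)\}.$$
Summing over states with (5) and Lemma 6 gives
$$\Delta(g')\le40\varepsilon+20\varepsilon\,\hat\Gamma/\Gamma.$$
An accepted pass therefore has $\Delta(g')\le60\varepsilon$, so $\Delta(g)\le u$ at all times. Lemma 5 then gives $\Delta(\rho_t)\le U_t$.

*The announced bound is small.* Consider the pass that contains round $t+1$. Counting accepted and rejected passes gives $n-1\le t<(J+1)(J+6)n$. The current $\Gamma$ is either $N$ or less than twice an earlier $\hat\Gamma$. By Lemma 6,
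$$\Gamma\le CJ\big(N+Km^*+K\sqrt{N\ell}\big).$$
If $n>1$, then $u$ was set in a pass with duration $n/2$ and no larger $\ell$ or $\Gamma$, so $u\le60\sqrt2\,\varepsilon$. If $n=1$, then $u=1\le\varepsilon$. In both cases $U_t\le C\sqrt{\ell\Gamma/n}$. Substituting the bounds on $\Gamma$ and $n$, with $\ell\le C\ln(NKt/\delta)$, proves the theorem. ∎

## 6 Proof of Theorem 4

The lower bound is (4). For the upper bound we learn a policy $g$ in the first half of the rounds and audit it in the second half. The audit combines sample splitting with an unbiased estimate of a polynomial, in the manner of Cai and Low (2011). It tests only one action per state.

Let $\lambda=\ln N$, $n=\lfloor t/2\rfloor$, $d=\lfloor\lambda/100\rfloor$, and
$$\kappa=\sqrt d\,(K^{3/d}-1)^2 .$$
Since $\ln K\le Cd$, the number $\kappa$ is of order $\ln^2K/\lambda^{3/2}$.

**Learning.** Play uniformly for $n$ rounds. Let $\hat p$ be the empirical state distribution and $\hat a$ the action with the highest overall average. For every pair $(a,s)$, form a Hoeffding interval with error probability $N^{-4}$. Put $g(s)=\hat a$, unless some interval in $s$ lies entirely above that of $\hat a$. In that case let $g(s)$ be the action with the highest lower endpoint.

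Let $\mathcal S'=\{s:\hat p(s)\ge C_0\lambda/n\}$. For suitable constants $C_0,C_1$, the Chernoff and Hoeffding bounds give the following with probability at least $1-1/N$.

1. On $\mathcal S'$ we have $p(s)/2\le\hat p(s)\le2p(s)$. Elsewhere $p(s)\le2C_0\lambda/n$.
2. In every state, $\Delta(g(s),s)\le C_1\sqrt{K\lambda/(np(s))}$. Indeed, when this is below 1, every action has at least $np(s)/(2K)$ samples in $s$.
3. If $H^*=0$, then $\Delta(g)\le C_1\sqrt{K\lambda/n}$. Indeed, the constant policy $\hat a$ satisfies this, and $g$ is nowhere worse.

Condition on an outcome with these properties. The second implies $\Delta(g)\le\bar U:=C_1\sqrt{NK\lambda/n}$.

**Auditing one state.** For $s\in\mathcal S'$, let $n_s$ be the largest multiple of $d$ not exceeding $n\hat p(s)/16$. Then $n_s\ge n\hat p(s)/32\ge4d$. Write $\sigma=\sigma_s=n_s^{-1/2}$.

Draw a uniform action $a_s$, and alternate between $a_s$ and $g(s)$ on the visits to $s$ during the next $n$ rounds. Differences of consecutive pairs of rewards give independent $X_1,\dots,X_{2n_s}\in[-1,1]$ with mean $D=R(a_s,s)-R(g(s),s)$. We regard these variables as drawn in advance, independently across states. Since $4n_s\le np(s)/2$, all of them are observed with probability at least $1-1/N$.

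Let $\beta=\sigma\sqrt d\le\frac12$, and write $1+T_d(y)=\sum_{k=0}^dq_ky^k$, where $\sum_k|q_k|\le4^d$. Define
$$\hat f=\sum_{k=0}^dq_k\prod_{i\le kn_s/d}(1+\beta X_i).$$
Given $a_s$, its mean is $f(D)=1+T_d(y)\ge0$, where $y=(1+\beta D)^{n_s/d}$. We need three estimates:
$$f(D)\le5\quad\text{if }D\le\sigma d^{-3/2},\tag{6}$$
$$\kappa\sigma f(D)\ge KD\quad\text{if }D\ge\kappa\sigma,\tag{7}$$
$$\mathbb E[\hat f^2\,|\,a_s]\le16^d\exp\big(d+2\sqrt d\,D_+/\sigma\big).\tag{8}$$

For (6), note that $0\le y\le e^{1/d^2}\le1+2/d^2$, so $T_d(y)\le\cosh2$.

For (7), put $x=\kappa/\sqrt d$. Then $y\ge1+xD/(\kappa\sigma)$ and
$$T_d(1+x)\ge\tfrac12(1+\sqrt x)^d=K^3/2\ge K+1.$$
Since $T_d$ is increasing and convex on $[1,\infty)$ with $T_d(1)=1$, we get $T_d(y)\ge KD/(\kappa\sigma)$.

For (8), use $\mathbb E(1+\beta X_i)^2\le\exp(2\beta D_++\beta^2)$ and Minkowski's inequality.

The other half of the sample guards against large $D$. *Flag* the state if the average of $X_{n_s+1},\dots,X_{2n_s}$ exceeds $2\sigma\sqrt\lambda$. With $A=C_1K^{3/2}\sqrt\lambda$, set
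$$Z_s=\begin{cases}\sigma A,&\text{if }s\text{ is flagged},\\ \sigma\kappa\hat f,&\text{otherwise.}\end{cases}$$
Property 2 gives $\sigma A\ge KD$. Given $a_s$, the flag is independent of $\hat f$. So $\mathbb E[Z_s|a_s]$ is always nonnegative, and by (7) it is at least $KD$ when $D\ge\kappa\sigma$. An optimal action is drawn with probability at least $1/K$, whence
$$\Delta(g(s),s)\le\kappa\sigma_s+\mathbb EZ_s.\tag{9}$$

Let $z=(D/\sigma-2\sqrt\lambda)_+$. Given $a_s$, the state is unflagged with probability at most $e^{-z^2/2}$. By (8),
$$\mathbb E[\hat f^2\,\mathbb I\{\text{unflagged}\}\,|\,a_s]\le16^d\exp\big(d+4\sqrt{d\lambda}+2\sqrt d\,z-z^2/2\big)\le e^{6d+4\sqrt{d\lambda}}\le\sqrt N .$$
Using $K\le N^{1/5}$, we obtain
$$\mathbb E[Z_s^2\,|\,a_s]\le\sigma_s^2V^2,\qquad V^2:=A^2+\kappa^2\sqrt N\le C\lambda N^{3/5}.\tag{10}$$

If $D\le\sigma d^{-3/2}$, the flag has probability at most $1/N$, and (6) gives $\mathbb E[Z_s|a_s]\le\sigma(5\kappa+A/N)\le6\kappa\sigma$. Otherwise (10) gives $\mathbb E[Z_s|a_s]\le\sigma V\le d^{3/2}VD$. Hence
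$$\mathbb EZ_s\le6\kappa\sigma_s+d^{3/2}V\Delta(g(s),s).\tag{11}$$

**The announced bound.** Let
$$Y=\frac{2C_0N\lambda}n+2\sum_{s\in\mathcal S'}\hat p(s)(\kappa\sigma_s+Z_s)+\frac{70V}{\sqrt n}.$$
The learner announces $g$ together with $U_t=\min\{\bar U,Y_+\}$. If some of the required samples were not observed, it announces $\bar U$ instead.

By property 1 and (9), $\mathbb EY\ge\Delta(g)+70V/\sqrt n$. By (10), $\mathrm{Var}\,Y\le128V^2/n$. Chebyshev's inequality shows that $Y<\Delta(g)$ has probability below $0.03$. Adding the failure probability $1/N$ of the learning stage, the learner is valid.

Now suppose $H^*=0$. We have $\sum_s\hat p(s)\sigma_s\le\sqrt{32N/n}$ and $\mathbb EY_+\le\mathbb EY+\sqrt{\mathrm{Var}\,Y}$. The two exceptional events contribute at most $2\bar U/N$. Using (11) and property 3,
$$\mathbb EU_t\le C\left(\frac{N\lambda}n+\kappa\sqrt{\frac Nn}+\frac{\lambda^{5/2}N^{2/5}}{\sqrt n}\right).$$
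For $t\ge N\lambda^5$ and $N\ge N_0$, the right side is at most $C\kappa\sqrt{N/t}$. ∎

## 7 Discussion

We have determined, up to logarithmic factors, the best data-dependent regret bound at every level of side information. In the worst case over problems with one action best everywhere, the complexity $NK$ can be reduced to $N+K\sqrt N$ and no further. When $N\ge K^2$, such a bound can therefore save the factor $K$, but it retains the factor $N$.

Three questions remain. We have identified the logarithms only in the regime of Theorem 4. For the smaller class of problems whose rewards do not depend on the state at all, we have shown that the dependence on $N$ is polynomial but have not determined the rate. Finally, Algorithm 1 is not of exponential form, and we do not know whether the algorithm of Seldin et al. (2011) can be equipped with a bound of the optimal order.
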